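# How to Fit Your HiPPO in a Window: Optimal State Space Models for the Sliding Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state space model (SSM) HiPPO-FouT of Gu, Johnson, Timalsina, Rudra and Ré is designed to compute a sliding Fourier transform with one state per coefficient. Each fixed coefficient becomes correct as the state size $N$ grows, but this does not say how well FouT, or any other SSM, computes all $N$ coefficients together. We show that the total squared error of FouT is $(10-\pi^2+o(1))N$, and that the best linear readout only halves it. We then find the optimum. Over all SSMs with $n\ge N$ states, the least error is
$$\Big(\frac{\log^2N}{4\pi^2}-(n-N)\Big)_+ +O(\log N\log\log N).$$
It is attained by an explicit SSM with the same normal plus rank-one structure as FouT. This SSM also approximates smooth local convolution kernels faster than any power of $N$, whereas FouT approximates no nonzero local kernel faster than $1/N$. For the Legendre basis no such improvement exists: every $N$-state SSM has error of order $N$.

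## 1 Introduction

Deep state space models such as S4 [2] summarize the history of a signal in the state of a linear system. The HiPPO framework [3] chooses that system so that its state holds the coefficients of the history in a prescribed basis. Gu et al. [1] generalized the framework and applied it to the Fourier basis on a sliding window. Their method, **FouT**, is meant to compute a short-time Fourier transform, and through it any local convolution, without storing the window.

The guarantee for FouT is a limit as $N\to\infty$. A model of size $N$, however, uses all of its $N$ basis functions. These cannot be exact, since the kernels of a finite SSM are analytic and cannot stop at the end of a window. This leaves open how large the total error is, and how much of it is unavoidable.

This paper answers both questions.

- **FouT has echoes.** A fixed fraction of its energy lies outside the window, so its total error is linear in $N$. Its approximation rate for local kernels saturates at $1/N$ (Section 3.1).
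- **A lower bound for every SSM.** With $N$ states, the total error is at least $(1-o(1))\log^2N/(4\pi^2)$. Additional states reduce this one for one, up to lower-order terms (Section 3.2).
- **A matching construction.** A new system, **FouL**, attains the bound with the sharp constant by damping each frequency logarithmically in its distance from the edge of the band (Section 3.3).
- **A separation between bases.** For truncated Legendre polynomials, linear error is unavoidable (Section 3.4).

## 2 Background

### 2.1 State Space Models: Bases and Poles

An $n$-state SSM is a time-invariant system $x'=Ax+Bu$ with scalar input. It may be real or complex, and the eigenvalues of $A$ have negative real parts. Following [1], its **basis** consists of the coordinates $K_j(t)$ of $e^{tA}B$. Their span $V\subset L^2(0,\infty)$ is the set of convolution kernels available to a linear readout.

The space $V$ has dimension $d\le n$ and is invariant under left shifts. It is determined by $d$ **poles** $z_j=\nu_j+i\lambda_j$, where the $iz_j$ are eigenvalues of $A$. Namely, $V$ is spanned by the functions $t^ke^{iz_jt}$ with $k$ less than the multiplicity of $z_j$. We call $\nu_j$ the **frequency** and $\lambda_j>0$ the **damping**.

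Conversely, any list of poles is realized by
$$A_{jk}=\begin{cases}-2\sqrt{\lambda_j\lambda_k}&j>k\\ iz_j&j=k\\0&j<k\end{cases}\qquad B_j=\sqrt{2\lambda_j}.\tag{1}$$
The basis of (1) is the classical Takenaka–Malmquist orthonormal basis of $V$ [6]. With $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$, it satisfies
$$\tau(\xi):=\sum_j|\hat K_j(\xi)|^2=\sum_j\frac{2\lambda_j}{(\xi-\nu_j)^2+\lambda_j^2}.\tag{2}$$
Since $A+A^*=-BB^*$, the matrix $A$ is skew-Hermitian plus rank one, which is a form that S4 can use.

### 2.2 HiPPO: Finite Windows

Let $N=2M+1$ and $p_m(t)=e^{2\pi imt}\,\mathbb 1_{[0,1]}(t)$. The sliding Fourier transform of $u$ is the vector $(p_m*u)_{|m|\le M}$. Write $F=\operatorname{span}\{p_m:|m|\le M\}$.

After the unitary change from sines and cosines to exponentials, FouT is
$$A=\operatorname{diag}(2\pi im)_{|m|\le M}-2\,\mathbf 1\mathbf 1^\top,\qquad B=2\cdot\mathbf 1.\tag{3}$$
(The displayed matrix in [1] labels its rotation terms by the state index. We use the frequencies $2\pi m$ of the basis in [1, Theorem 6].)

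**Definition 1.** The **error** of an SSM is
$$\operatorname{Err}=\min_{C\in\mathbb C^{N\times n}}\sum_{|m|\le M}\|p_m-(Ce^{tA}B)_m\|_{L^2(0,\infty)}^2=\sum_{|m|\le M}\operatorname{dist}(p_m,V)^2 .$$
We write $E(n,N)$ for its infimum over all $n$-state SSMs. The error for any other $N$ orthonormal functions is defined in the same way.

Equivalently, $\operatorname{Err}$ is the mean squared error of the best linear estimate of the transform from the state, when the input is unit white noise. The zero estimate has error $N$.

## 3 Optimal HiPPO: The Cost of a Finite Window

We first analyze FouT, then give the optimal error and an SSM attaining it. All proofs are in Appendix B.

### 3.1 What FouT Computes

**Theorem 1.** Let $K_m$ be the basis of (3), and suppose that $M\to\infty$ and $m/M\to x\in(-1,1)$. Then
$$e^{-2\pi imt}K_m(t)\to(1-\rho)\rho^{\lfloor t\rfloor}\quad\text{in }L^2(0,\infty),\qquad \rho=\frac{Y}{Y+2\pi i},\quad Y=\log\frac{1+x}{1-x}.$$
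Consequently,
$$\sum_{|m|\le M}\|K_m-p_m\|^2=(10-\pi^2+o(1))N,\qquad \operatorname{Err}=\Big(5-\frac{\pi^2}2+o(1)\Big)N.$$

For fixed $m$ we have $\rho=0$, which recovers the convergence in [1, Theorem 6]. At every other position in the band, the window is followed by a geometric sequence of echoes. The error is about 13% of the variance of the transform, or 6.5% after the best readout.

The echoes also limit the approximation of smooth kernels.

**Theorem 2.** Let $V_N$ be the span of the FouT basis. For every $K\in L^2(0,\infty)$ vanishing on $(1,\infty)$,
$$\lim_{N\to\infty}N\operatorname{dist}(K,V_N)=\frac{1}{\pi^2}\|K'\|_{L^2(0,\infty)},$$
where the right side is $+\infty$ if $K\notin H^1(0,\infty)$.

Theorem 7 of [1] states the rate $N^{-(k-1/2)}$ for kernels with $k$ bounded derivatives, and its proof works in the limiting Fourier basis. For the basis that the $N$-state system actually has, this rate fails for every $k\ge2$ and every nonzero kernel.

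### 3.2 The Optimal Error

Our main result determines how far any SSM can improve on Theorem 1.

**Theorem 3.** As $N\to\infty$, uniformly in $n\ge N$,
$$E(n,N)=\Big(\frac{\log^2N}{4\pi^2}-(n-N)\Big)_+ +O(\log N\log\log N).$$
Moreover, there is an absolute constant $c>0$ such that $E(n,N)\ge c\log N$ whenever $N\le n\le N+\sqrt N$.

In particular, $E(N,N)\sim\log^2N/(4\pi^2)$. The second statement shows that the remainder is optimal up to the factor $\log\log N$.

The constant comes from a conflict between time and frequency. Consider a pole with damping $\lambda$ at distance $\eta$ from the edge of the band $[-\pi N,\pi N]$. Its mode has a fraction $e^{-2\lambda}$ of its energy outside the window, and a fraction of about $\lambda/(\pi\eta)$ beyond that edge. The best compromise is $\lambda\approx\frac12\log\eta$. Summing over poles spaced $2\pi$ apart near both edges gives $\log^2N/(4\pi^2)$. The proof shows that no other arrangement of poles avoids this cost.

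### 3.3 HiPPO-FouL

The name FouL stands for logarithmically damped Fourier. Put $W=\pi N$ and $J=\log\log N$. For $\operatorname{Im}z\ge0$, let $L_\pm=\operatorname{Log}(W\mp(z+8i))$, with principal logarithms, and define
$$g_0(z)=\frac{L_++L_--\log 2W}{2}-\frac{i}{4\pi}(L_+^2-L_-^2),\qquad g(z)=g_0(z)+J+J\operatorname{Log}\frac{z+iW}{z+i\sqrt W}.$$
For large $N$ and each $m\in\mathbb Z$, the equation
$$z_m=2\pi m+i\,g(z_m)\tag{4}$$
has a unique solution in the upper half-plane, and fixed-point iteration converges to it geometrically.

**Definition 2.** **HiPPO-FouL** is the system (1) whose poles are the $z_m$ with $|\operatorname{Re}z_m|\le W$. If there are more than $n$ of them, the outermost pairs $z_{\pm m}$ are discarded until at most $n$ remain.

The first term of $g_0$ supplies the damping $\frac12\log\eta$. The second moves the frequencies inward, which makes room for the extra states. The last term of $g$ damps low frequencies more strongly, which prevents saturation.

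**Theorem 4.** For $n\ge N$, FouL attains the asymptotic formula of Theorem 3 and is unitarily equivalent to a real SSM. If $K\in C^\infty[0,\infty)$ vanishes on $[1,\infty)$, then its distance from the span of the FouL basis is $O_{K,r}(N^{-r})$ for every $r$.

The basis is orthonormal, so the optimal readout $C$ in Definition 1 has operator norm at most one.

### 3.4 Other Bases

The constant in Theorem 3 applies to every basis that is well concentrated in the band.

**Corollary 5.** Replace the $p_m$ by $N$ orthonormal functions on $[0,1]$ whose total energy outside $[-\pi N,\pi N]$ is $O(\log N)$. Then the formula of Theorem 3 holds with remainder $O(\log^{3/2}N)$. This includes the first $N$ prolate spheroidal functions for that band.

The truncated Legendre polynomials, which are the target of HiPPO-LegT [3,4], behave differently.

**Theorem 6.** There is an absolute constant $c>0$ such that, for large $N$, every $n$-state SSM has error at least $cN-(n-N)/2$ for the first $N$ orthonormal Legendre polynomials on $[0,1]$.

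### 3.5 Discussion

The table collects the results for $n=N$.

| Target basis | SSM | Error with the best readout |
|---|---|---|
| Fourier | FouT | $\sim(5-\pi^2/2)N$ |
| Fourier | any with all dampings at most $\lambda$ | $\ge e^{-2\lambda}N$ |
| Fourier | FouL (optimal) | $\sim\log^2N/(4\pi^2)$ |
| Legendre | any, including LegT | $\Theta(N)$ |

The second row follows from (5) and Lemma B.1(a) below. It covers S4D-Lin [5] at any fixed timescale.

These are asymptotic results about approximation. At practical state sizes the remainder in Theorem 3 need not be negligible, and we make no claim about the accuracy of trained models.

## 4 Summary: How to Fit Your HiPPO in a Window

- Convergence of each basis function does not make the whole basis accurate. FouT loses a constant fraction of the transform at every large size.
- The sliding Fourier transform has an overhead of $\log^2N/(4\pi^2)$, which can be paid in error or in additional states.
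- Damping that grows like half the logarithm of the distance to the band edge attains this overhead.

## A Related Work

**Finite-window HiPPO.** LegT originates in [4] and was rederived in [3]. FouT is from [1]. SaFARi [9] extends these derivations to general frames and bounds the errors of the resulting systems. Zhou, Gao and Li [10] find the number of additional states needed to recover prescribed coefficients exactly in discrete time. Here exact recovery is impossible, and we optimize the error over all systems of a given size. An $O(1/N)$ reconstruction error for FouT is reported in [11]. Theorem 2 gives an exact limit for kernel approximation, valid for every local kernel and the best readout.

**Lower bounds.** The closest lower bound we know is due to François, Orvieto and Bach [7]. They show that an $S$-state recurrence has white-noise error at least $1-S/(K+1)$ on a lag of $K$ steps, and they analyze equispaced poles with a common damping. In our setting the analogous dimension count gives $\operatorname{Err}\ge N-n$, which is vacuous for $n\ge N$. Glover, Lam and Partington [8] obtain lower bounds for a fixed delay system from its Hankel singular values. Our target instead grows with the state size.

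**Tools.** Comparing time and frequency projections through traces is standard in the theory of time–frequency limiting, where the transition region has width of order $\log N$ [13]. The basis (1) is classical [6] and has been applied to diagonal SSMs in [12]. Lemma B.2 rests on the fact, central to Sarason's work [14], that analytic functions agreeing at the poles act identically on $V$.

## B Proof Details

Throughout, $\Lambda=\log N$, $J=\log\Lambda$, $W=\pi N$, and $N$ is large. Constants are absolute unless indicated otherwise. Functions on $(0,\infty)$ are extended by zero to $\mathbb R$. For operators, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ are the Hilbert–Schmidt and trace norms.

### B.1 General Theory

We use the following operators.

- $P_V$ and $P_F$ are the orthogonal projections onto $V$ and $F$.
- $T$ is multiplication by $\mathbb 1_{[0,1]}$, and $\Pi=T-P_F$ projects onto the closed span of the $p_m$ with $|m|>M$.
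- $Q_U$ projects onto frequencies in $[-U,U]$, and $Q=Q_W$. By Plancherel, $\|Q_UT\|_{\rm HS}^2=U/\pi$.
- $S_af(t)=f(t+a)$, for $t>0$, is the left shift. It preserves $V$.

Define
$$\operatorname{Waste}=\|(I-P_F)P_V\|_{\rm HS}^2,\qquad \operatorname{Leak}=\|S_1P_V\|_{\rm HS}^2,\qquad \operatorname{Out}_U=\|(I-Q_U)P_V\|_{\rm HS}^2,$$
and write $\operatorname{Out}=\operatorname{Out}_W$. Since $\operatorname{Err}=N-\operatorname{tr}(P_VP_F)$ and $\operatorname{Waste}=d-\operatorname{tr}(P_VP_F)$,
$$\operatorname{Err}=\operatorname{Waste}-(d-N).\tag{5}$$
By (2),
$$\operatorname{Out}_U=\sum_j\beta_j(U),\qquad\beta_j(U)=\frac1\pi\int_{|\xi|>U}\frac{\lambda_j\,d\xi}{(\xi-\nu_j)^2+\lambda_j^2}\le1.\tag{6}$$

**Lemma B.1.** Every SSM satisfies

(a) $\sum_je^{-2\lambda_j}\le\operatorname{Leak}\le\operatorname{Waste}$;

(b) $\operatorname{Out}-O(\Lambda)\le\operatorname{Waste}\le\operatorname{Leak}+\operatorname{Out}+O(\Lambda)$.

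*Proof.* The eigenvalues of $S_1|_V$ are the $e^{iz_j}$. By Schur's inequality, their squared moduli sum to at most $\operatorname{Leak}$. Also $\operatorname{Waste}=\operatorname{Leak}+\operatorname{tr}(P_V\Pi)$. This proves (a).

For (b), we first show that
$$\|(I-Q)P_F\|_{\rm tr}+\|Q\Pi\|_{\rm tr}=O(\Lambda).\tag{7}$$
As maps from coefficients to Fourier transforms, both operators have kernel
$$\hat p_m(\xi)=\frac{1-e^{-i\xi}}{i(\xi-2\pi m)}.$$
Split the first by the sign of $\xi$ and the second by the sign of $m$. Up to a bounded multiplier, each piece has kernel
$$\frac1{x+y}=\int_0^\infty e^{-ux}e^{-uy}\,du,\qquad x>0,\quad y\in\{\pi,3\pi,\dots\}.$$
For the first operator $y$ takes $N$ values, and for the second $x<2W$. In either case, the rank-one integrand has trace norm $O(\min\{\sqrt{N/u},1/u\})$ for $u\le1$ and $O(e^{-\pi u})$ for $u\ge1$. Integration gives (7).

By (7), $I-Q$ differs from $(I-P_F)(I-Q)(I-P_F)\preceq I-P_F$ by $O(\Lambda)$ in trace norm. Likewise, $\Pi$ differs from $(I-Q)\Pi(I-Q)\preceq I-Q$ by $O(\Lambda)$. Taking traces against $P_V$ proves (b). ∎

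**Lemma B.2.** Suppose that the poles are distinct. Let $h$ be bounded and analytic on the closed upper half-plane, with $h(z_j)=e^{iz_j}$ for all $j$. Then
$$\operatorname{Leak}\le\frac1{2\pi}\int_{\mathbb R}|h(\xi)|^2\tau(\xi)\,d\xi.$$

*Proof.* For $f=e^{iz_jt}\mathbb 1_{t>0}$,
$$h(\xi)\hat f(\xi)=e^{iz_j}\hat f(\xi)+\frac{h(\xi)-h(z_j)}{i(\xi-z_j)}.$$
The last term is in $H^2$ of the upper half-plane, so it is the transform of a function supported on $t<0$. Hence the inverse transform of $h\hat f$ equals $S_1f$ on $t>0$. By linearity this holds for all $f\in V$, and so $\|S_1f\|^2\le\frac1{2\pi}\int|h\hat f|^2$. Sum over an orthonormal basis of $V$. ∎

### B.2 FouT

The system (3) satisfies $A+A^*=-BB^*$. An eigenvector with purely imaginary eigenvalue would be orthogonal to $\mathbf 1$ and would also be a coordinate vector, which is impossible. So $A$ is stable, and the Lyapunov identity shows that the $K_m$ are orthonormal. Solving $(s-A)x=B$ gives their Laplace transforms:
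$$\mathcal LK_m(s)=\frac{2}{(1+R(s))(s-2\pi im)},\qquad R(s)=\sum_{|k|\le M}\frac2{s-2\pi ik}.$$

*Proof of Theorem 1.* Fix $s$ with $\operatorname{Re}s>0$. Then
$$R(s+2\pi im)=\sum_{k=m-M}^{m+M}\frac2{s+2\pi ik}\longrightarrow\coth\frac s2+\frac{Y}{\pi i}.$$
Here the terms with $|k|\le M-|m|$ give the hyperbolic cotangent, and the remaining terms give the logarithm. The Laplace transform of $e^{-2\pi imt}K_m$ therefore tends to
$$\frac{(1-\rho)(1-e^{-s})}{s(1-\rho e^{-s})},$$
which is the transform of $(1-\rho)\rho^{\lfloor t\rfloor}$. The functions have norm one, so they converge weakly. The limit also has norm one, because $|1-\rho|^2=1-|\rho|^2$. Hence the convergence is strong.

It follows that $\|K_m-p_m\|^2\to2|\rho|^2$ and $\operatorname{dist}(K_m,F)^2\to|\rho|^2$. By (5), $\operatorname{Err}=\sum_m\operatorname{dist}(K_m,F)^2$. Bounded convergence now reduces both claims to computing $\mathbb E|\rho|^2$ for $x$ uniform on $(-1,1)$.

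In that case $Y$ is standard logistic, with characteristic function $\pi u/\sinh\pi u$. Thus
$$1-\mathbb E|\rho|^2=\mathbb E\frac{4\pi^2}{Y^2+4\pi^2}=2\pi\int_0^\infty e^{-2\pi u}\frac{\pi u}{\sinh\pi u}\,du=\sum_{j\ge0}\frac4{(2j+3)^2}=\frac{\pi^2}2-4.\qquad∎$$

*Proof of Theorem 2.* The rational function $\Theta=(R-1)/(R+1)$ has modulus one on the imaginary axis, and its poles are the $N$ eigenvalues of $A$. It is therefore the Blaschke product associated with $V_N$. Viewing $\Theta(i\xi)$ as a unitary Fourier multiplier, we have the standard identity $L^2(0,\infty)\ominus V_N=\Theta L^2(0,\infty)$. Hence
$$\operatorname{dist}(K,V_N)=\sup\{|\langle K,\Theta v\rangle|:v\in L^2(0,\infty),\ \|v\|=1\}.\tag{8}$$

Put
$$\varepsilon(s)=\coth\frac s2-R(s)=\sum_{k>M}\frac{4s}{s^2+4\pi^2k^2}.$$
Direct computation gives $\Theta-e^{-s}=-\frac12\varepsilon\,(1-\Theta)(1-e^{-s})$. Also $N\varepsilon(s)\to2s/\pi^2$ for fixed $s$, and $|\varepsilon(i\xi)|\lesssim|\xi|/N$ for $|\xi|\le\pi M$. So $|\Theta(i\xi)-e^{-i\xi}|\lesssim|\xi|/N$ for all real $\xi$, the bound being trivial when $|\xi|>\pi M$.

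Let $Z$ be the unit delay. For $v\in H^1(\mathbb R)$, dominated convergence gives the $L^2$ limits
$$N(\Theta-Z)v\to-\pi^{-2}(I-Z)^2v',\qquad N(\Theta-Z)^*v\to\pi^{-2}(I-Z^*)^2v'.$$
The kernel $K$ is orthogonal to $ZL^2(0,\infty)$. For $v\in C_c^\infty(0,\infty)$, the first limit therefore gives $N\langle K,\Theta v\rangle\to-\pi^{-2}\langle K,v'\rangle$. Taking the supremum over such $v$ of norm one proves the lower bound, including the infinite case.

If $K\in H^1(0,\infty)$, let $\tilde K$ be its even extension. By (8),
$$\operatorname{dist}(K,V_N)=\|\mathbb 1_{t>0}(\Theta-Z)^*\tilde K\|.$$
On $t>0$ we have $(I-Z^*)^2\tilde K'=K'$, so the second limit finishes the proof. ∎

### B.3 The Lower Bounds in Theorem 3

For the asymptotic formula, we may assume $n-N\le\Lambda^2$ and $\operatorname{Err}\le\Lambda^2$, since otherwise the lower bound is immediate. Then (5) and Lemma B.1 give
$$\sum_je^{-2\lambda_j}\le2\Lambda^2,\qquad\operatorname{Out}\le3\Lambda^2.\tag{9}$$

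**Step 1: many poles lie near the edges.** Let $\Lambda^4\le\eta\le W$ and $U=W-(1-1/\Lambda)\eta$. We have
$$\|(I-Q_U)P_F\|_{\rm HS}^2\ge N-\|Q_UT\|_{\rm HS}^2=\frac{W-U}\pi.$$
Splitting $P_F=P_VP_F+(I-P_V)P_F$ gives
$$\|(I-Q_U)P_F\|_{\rm HS}\le\sqrt{\operatorname{Out}_U}+\sqrt{\operatorname{Err}}.$$
Since $\sqrt{\operatorname{Err}}\le\sqrt\eta/\Lambda$, we get $\operatorname{Out}_U\ge(1-O(1/\Lambda))\eta/\pi$.

If $|\nu_j|\le W-\eta$, then $U\pm\nu_j\ge(W\pm\nu_j)/\Lambda$. By concavity of the arctangent,
$$\beta_j(U)=\frac1\pi\sum_\pm\arctan\frac{\lambda_j}{U\pm\nu_j}\le\Lambda\beta_j(W).$$
By (9), these poles contribute at most $3\Lambda^3\le3\eta/\Lambda$ to $\operatorname{Out}_U$. Every other pole contributes at most one. Thus, for an absolute constant $C_1$,
$$\#\{j:|\nu_j|>W-\eta\}\ge(1-C_1/\Lambda)\,\eta/\pi.$$

Order the poles by decreasing $|\nu_j|$. For $\Lambda^4\le j\le N/2$, apply this count with $\eta=\eta_j:=\pi j/(1-C_1/\Lambda)$. It shows that the $j$th pole exists and satisfies $W-|\nu_j|<\eta_j$. By (6),
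$$\beta_j(W)\ge\frac1\pi\arctan\frac{\lambda_j}{\eta_j}.\tag{10}$$

**Step 2: these poles must be damped.** Put $a_j=\frac12\log(j/\Lambda)$. The inequality $y_+\le e^{2y}$ gives
$$\min(\lambda_j,a_j)\ge a_j-\frac j\Lambda e^{-2\lambda_j}.$$
Replace $\lambda_j$ by this minimum in (10). The argument of the arctangent is then at most $\Lambda^{-3}$, so we may linearize it. Summing and using (9),
$$\operatorname{Out}\ge\frac{1-O(1/\Lambda)}{\pi^2}\sum_{\Lambda^4\le j\le N/2}\Big(\frac{\log(j/\Lambda)}{2j}-\frac{e^{-2\lambda_j}}\Lambda\Big)\ge\frac{\Lambda^2}{4\pi^2}-O(\Lambda J).$$
Lemma B.1(b) and (5) now give
$$\operatorname{Err}\ge\frac{\Lambda^2}{4\pi^2}-(n-N)-O(\Lambda J).$$
Together with $\operatorname{Err}\ge0$, this is the lower bound in the formula.

**The logarithmic floor.** We drop the assumptions above. Since $S_a$ is a contraction preserving $V$, we have $\|(I-P_V)S_aP_F\|_{\rm HS}\le\sqrt{\operatorname{Err}}$. Also $\Pi S_aP_F=S_aP_F-P_FS_aP_F$, so
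$$\|(I-P_V)\Pi S_aP_F\|_{\rm HS}^2\le4\operatorname{Err}.$$
Averaging over $a$ gives $\operatorname{tr}((I-P_V)G)\le4\operatorname{Err}$, where $G=\int_0^1\Pi S_aP_FS_a^*\Pi\,da$.

For $v=\sum_{|k|>M}v_kp_k$, Parseval's identity gives
$$\langle Gv,v\rangle=\sum_{|m|\le M}\int_0^1\Big|\int_0^bv(t)e^{-2\pi imt}dt\Big|^2db\ge\sum_{|k|>M}\sigma_k|v_k|^2,\qquad\sigma_k=\sum_{|m|\le M}\frac1{4\pi^2(k-m)^2}.$$
Hence $4\operatorname{Err}\ge\sum_{k>M}\sigma_k(1-\|P_Vp_k\|^2)$.

For $k>M$, the numbers $\|P_Vp_k\|^2$ lie in $[0,1]$ and sum to at most $D:=\lceil\operatorname{Waste}\rceil$. Since $\sigma_k$ decreases,
$$4\operatorname{Err}\ge\sum_{k>M+D}\sigma_k\ge\frac1{4\pi^2}\log\Big(1+\frac N{D+1}\Big).$$
If $n\le N+\sqrt N$, then either $\operatorname{Err}\ge\sqrt N$ or, by (5), $D\le2\sqrt N+1$. In both cases $\operatorname{Err}\ge c\Lambda$. ∎

### B.4 FouL

We prove Theorem 4, which also supplies the upper bound in Theorem 3.

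**Step 1: estimates for $g$.** Write $r_\pm=|W\mp(z+8i)|\ge8$ and $\alpha_\pm=|\operatorname{Im}L_\pm|$. The $\alpha_\pm$ are two angles of the triangle with vertices $\pm W$ and $z+8i$, so their sum is less than $\pi$. We have
$$\operatorname{Re}g_0=\frac12\sum_\pm\Big(1-\frac{\alpha_\pm}\pi\Big)\log r_\pm-\frac12\log2W,\qquad\operatorname{Im}g=\frac{\log^2r_--\log^2r_+}{4\pi}+O(J).\tag{11}$$
Also $g(-\bar z)=\overline{g(z)}$, and likewise for $g_0$.

For real $z=\xi\ge0$, we have $r_-\ge W$ and $\alpha_-\log r_-=O(1)$. Thus $\operatorname{Re}g_0\ge-O(1)$. If also $\xi\le W$, then $\alpha_+\log r_+=O(1)$, so $\operatorname{Re}g_0\ge\frac12\log r_+-O(1)$. Negative $\xi$ follow by symmetry.

Since $\operatorname{Re}g_0\to+\infty$ as $|z|\to\infty$, the minimum principle gives $\operatorname{Re}g_0\ge-O(1)$ on the whole half-plane. The last term of $g$ has nonnegative real part. Therefore $\operatorname{Re}g\ge J-O(1)\ge1$, and $h=e^{-g}$ satisfies
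$$|h(z)|\lesssim\frac1\Lambda\quad(\operatorname{Im}z\ge0),\qquad|h(\xi)|^2\lesssim\frac{1}{\Lambda^2(1+W-|\xi|)}\quad(|\xi|\le W).\tag{12}$$
Finally, both $r_\pm$ are at least $8$ and one is at least $W$, so
$$|g'|\le\sum_\pm\frac{1+(\log r_\pm)/(2\pi)}{r_\pm}+\frac{2J}{\sqrt W}\le\frac13.$$

**Step 2: the poles.** The map in (4) is thus a contraction of the closed upper half-plane. Its fixed points $z_m=\nu_m+i\lambda_m$ satisfy
$$e^{iz_m}=h(z_m),\qquad z_{-m}=-\bar z_m,\qquad\lambda_m=\operatorname{Re}g(z_m),\qquad\nu_m=2\pi m-\operatorname{Im}g(z_m).$$
From $|z_{m+1}-z_m-2\pi|\le\frac13|z_{m+1}-z_m|$, we get
$$\pi\le\nu_{m+1}-\nu_m\le3\pi.\tag{13}$$

Let $m_*$ be the largest $m$ with $\nu_m\le W$, and consider $|m|\le m_*$. We have $\operatorname{Re}g_0\le\frac12\log(r_+r_-/(2W))$ and $|z+iW|\le\sqrt W\,|z+i\sqrt W|$. These give $1\le\lambda_m\lesssim\Lambda J$. Substituting this bound back gives
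$$\lambda_m\le\tfrac12\log(1+W-|\nu_m|)+J\log\frac W{1+|\nu_m|}+O(J).\tag{14}$$
By (11), $|\operatorname{Im}g(z_m)|\lesssim\Lambda^2$.

At $m=m_*$, we have $r_-\asymp N$ and $8\le r_+\lesssim\Lambda J$. So (11) gives $2\pi m_*=W+\Lambda^2/(4\pi)+O(\Lambda)$. The number of poles before discarding is therefore
$$d_*=2m_*+1=N+\frac{\Lambda^2}{4\pi^2}+O(\Lambda).\tag{15}$$

**Step 3: the error.** First keep all $d_*$ poles. By (6) and symmetry,
$$\operatorname{Out}=\frac2\pi\sum_{|m|\le m_*}\arctan\frac{\lambda_m}{W-\nu_m}.$$
The middle term of (14) is $O(J)$ when $|\nu_m|\ge W/2$. Over the remaining poles, it contributes at most
$$O(J/W)\sum_{|m|\le W/2}\log\frac W{1+|m|}=O(J).$$

Put $k=m_*-m$. By Step 2,
$$\max\{\pi k,\ 2\pi k-O(\Lambda^2)\}\le W-\nu_m\le3\pi(k+1).$$
The term $k=0$ contributes at most one, and the terms $1\le k\le\Lambda^3$ contribute $O(J^2)$. Hence
$$\operatorname{Out}\le O(J^2)+\frac{2+O(1/\Lambda)}\pi\sum_{\Lambda^3<k\le2m_*}\frac{\frac12\log k+O(J)}{2\pi k}=\frac{\Lambda^2}{4\pi^2}+O(\Lambda J).$$

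By (2), (13) and $1\le\lambda_m\lesssim\Lambda J$, we have $\tau\lesssim\Lambda J$. Lemma B.2 and (12) then give
$$\operatorname{Leak}\lesssim\frac{\Lambda J}{\Lambda^2}\int_{-W}^W\frac{d\xi}{1+W-|\xi|}+\frac{\operatorname{Out}}{\Lambda^2}\lesssim J.$$
Lemma B.1(b), (5) and (15) now show that $\operatorname{Err}=O(\Lambda J)$. This settles the case $n\ge d_*$.

Discarding one pole lowers $\operatorname{tr}(P_VP_F)$ by at most one. For $N\le n<d_*$, the error is therefore at most
$$d_*-n+1+O(\Lambda J)=\frac{\Lambda^2}{4\pi^2}-(n-N)+O(\Lambda J).$$

The poles come in pairs $z,-\bar z$, so $V$ has a real orthonormal basis. Differentiation in that basis, together with its values at zero, gives a real SSM unitarily equivalent to (1).

**Step 4: smooth kernels.** Constants may now depend on $K$ and $r$. Extend $K$ smoothly to $\mathbb R$ with support in $[-1,1]$. Integration by parts shows that $H(z)=e^{iz}\hat K(z)$ is $O((1+|z|)^{-r})$ on the closed upper half-plane, for every $r$.

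Choose $X=W/2+O(1)$ midway between two consecutive $\nu_m$. Let $\Gamma$ be the positively oriented boundary of $\{|\operatorname{Re}z|\le X,\ 0\le\operatorname{Im}z\le W\}$, and set
$$f(t)=\frac1{2\pi}\oint_\Gamma\frac{e^{izt}H(z)}{e^{iz}-h(z)}\,dz,\qquad t>0.$$
The zeros of the denominator are exactly the $z_m$. They are simple because $|g'|\le\frac13$. Only $O(\Lambda^2)$ outermost poles were discarded, so all those inside $\Gamma$ were kept. Thus $f\in V$ by the residue theorem.

Write the denominator as $h\,(e^{i\Psi}-1)$, where $\Psi(z)=z-ig(z)$. On the three upper sides of $\Gamma$, for every $m$,
$$|\Psi(z)-2\pi m|\ge\tfrac23|z-z_m|\ge1.$$
Hence $|e^{i\Psi}-1|\gtrsim1$ there. On these sides we also have $|h|\ge N^{-O(1)}$ and $|z|\asymp N$. The norm $\|e^{izt}\|_{L^2(0,\infty)}=(2\operatorname{Im}z)^{-1/2}$ has integral $O(\sqrt W)$ along them. Their contribution to $f$ therefore has norm $O(N^{-r})$ for every $r$.

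The bottom side is the inverse Fourier transform of $\mathbb 1_{[-X,X]}\hat K/(1-he^{-i\xi})$. Since $|h|\le\frac12$, its distance from $K$ is at most a constant times
$$\|h\hat K\|_{L^2(\mathbb R)}+\|\hat K\|_{L^2(|\xi|>X)}.$$
For $|\xi|\le\sqrt W$, the last term of $g$ gives $|h(\xi)|\lesssim(2/W)^{J/2}$. As $J\to\infty$ and $\hat K$ decays rapidly, both terms are $O(N^{-r})$ for every $r$. ∎

### B.5 Other Bases

*Proof of Corollary 5.* Let $F'$ be the span of the new functions. The operators in (7) are contractions, so their squared Hilbert–Schmidt norms are also $O(\Lambda)$. Since $\dim F'=\dim F$,
$$\|P_F-P_{F'}\|_{\rm HS}=\sqrt2\,\|\Pi P_{F'}\|_{\rm HS}\le\sqrt2\big(\|\Pi Q\|_{\rm HS}+\|(I-Q)P_{F'}\|_{\rm HS}\big)=O(\sqrt\Lambda).$$
Replacing $F$ by $F'$ thus changes $\sqrt{\operatorname{Err}}$ by $O(\sqrt\Lambda)$ for every SSM, and the formula follows. The prolate functions minimize the total energy outside the band, so they satisfy the hypothesis by (7). ∎

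*Proof of Theorem 6.* Here $F$ denotes the polynomials of degree less than $N$ on $[0,1]$. Identity (5) still holds. If $f\in H^1[0,1]$ has orthonormal Legendre coefficients $f_k$, then
$$\mathcal E(f):=\int_0^1t(1-t)|f'|^2\,dt=\sum_kk(k+1)|f_k|^2.$$
So $\operatorname{dist}(f,F)^2\le\mathcal E(f)/N^2$ in general, and $\mathcal E(f)\le N^2\|f\|^2$ for $f\in F$.

Let $\delta=10^{-5}$. Consider the $\delta$-periodic trigonometric polynomials $v$ with frequencies in $[20N,40N]$ such that $v$ and its mean-zero antiderivative both vanish at zero. Restrict them to $[0,\delta]$ and extend by zero. They form a space of dimension $q\ge10\delta N/\pi-3$. For a unit vector $v$ in this space, let $v_1$ and $v_2$ be its translates to $[1-\delta,1]$ and $[\frac12,\frac12+\delta]$.

The first translate is nearly in $F$: since $\mathcal E(v_1)\le\delta(40N)^2$, we have $\operatorname{dist}(v_1,F)\le\frac14$. The second is nearly orthogonal to $F$. Indeed, $t(1-t)\ge\frac15$ on its support, so integration by parts gives
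$$|\langle v_2,f\rangle|\le\frac{\sqrt{5\,\mathcal E(f)}}{20N}\le\tfrac14\|f\|\qquad(f\in F).$$
But $v_2$ is a left shift of $v_1$, so $\operatorname{dist}(v_2,V)\le\operatorname{dist}(v_1,V)$. Therefore
$$1\le\operatorname{dist}(v_1,V)+\|P_Vv_2\|\le\tfrac12+\|(I-P_V)P_Fv_1\|+\|P_V(I-P_F)v_2\|.$$
The squares of the last two norms sum to at least $\frac18$. Summing over an orthonormal basis of the test space gives
$$\frac q8\le\operatorname{Err}+\operatorname{Waste}\le2\operatorname{Err}+n-N.\qquad∎$$
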